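# How Abruptly Multilayer Spectral Graph Clustering Fails: The Optimal Transition Width for Arbitrary Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering of a convex aggregate of graph layers loses the clusters when the random between-cluster edges exceed a critical level. This paper determines, up to a constant factor, the largest possible width of that transition in the multilayer signal plus noise model of Chen and Hero, where the within-cluster graphs are arbitrary. Suppose that each of the $n$ nodes has about $d$ unweighted noise edges across uniformly weighted layers. As noise is added, each eigenvector passes from cluster-wise constant to cluster-wise centered within $O(1+\sqrt{d/\log n})$ further edges per node. No eigengap or regularity condition is needed. For $d=O(\log n)$, the entire failure therefore takes a bounded number of edges per node, whereas the familiar transition of the adjacency matrix has width of order $\sqrt d$. We construct clusters that attain the bound for every $d\ge1$. The construction also disproves the dichotomy asserted at the critical level: the overlap between the Fiedler vector and the clusters can converge to $2/3$.

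## I. Introduction

A multilayer graph records several kinds of relations on one set of nodes, such as calls, messages and meetings among the same people. A simple way to cluster the nodes is to form a convex combination of the layers and apply spectral graph clustering (SGC), which embeds the nodes using the lowest nontrivial eigenvectors of the aggregated Laplacian.

Chen and Hero [1] analyzed this method with arbitrary edges inside the clusters (the signal) and independent random edges between them (the noise). They describe two phases. At low noise, the eigenvectors are asymptotically constant on each cluster. At high noise, they are centered on each cluster, so all cluster centroids coincide. Theorem 2(b) of [1] asserts that one of these alternatives holds even at the critical level.

That analysis is a first-order limit. It does not measure the range of noise levels over which the embedding is partly informative. Because the signal is arbitrary, one might expect clusters with many nearly critical eigenvalues to stretch this range at least to the standard deviation of the noise degrees. We show that no signal can do so, and we find how far the range can be stretched.

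There are two main results. Let $\omega$ bound the aggregated weight of one noise edge, let $V$ measure the variance of a node's noise degree, and put $\eta=\omega+\sqrt{V/\log n}$. First, for every signal, the overlap of each eigenvector with the clusters is a step function of the noise level, up to an expected integrated error $O(\eta/n)$. This improves the standard perturbation bound by a factor of $\log n$. Second, explicit signals keep the overlap bounded away from both 0 and 1 on an interval of length $\Omega(\eta/n)$. Another signal shows that the position of the step must be allowed to be random.

Sec. II discusses earlier work, and Sec. III sets up the model. Sec. IV states the three theorems, Sec. V specializes them to sparse and dense layers, and Sec. VI concludes. The proofs follow in the supplementary material.

## II. Related Work

The transition of SGC with arbitrary clusters was studied for one layer in [2], [3] and for several layers in [1]. An abrupt eigenvalue crossing for deterministically coupled networks appears in [4]. Recovery guarantees for the unnormalized Laplacian are known for the stochastic block model [5], for deterministic graphs [6], and for semirandom graphs with arbitrary clusters [7]. These guarantees rely on an eigengap and do not describe the region in which the gap closes.

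For adjacency matrices that region is well understood. In spiked Wigner models and dense block models, the overlap decreases continuously over a range comparable to the standard deviation of the degrees [8], [9]. Multilayer versions appear in [10], [11]. In [10], averaging $L$ layers reduces the relevant scale by a factor $L^{-1/2}$.

Laplacians behave differently because nodes of extreme degree control the edge of the spectrum [5], [12], [13]. The work closest to our scale is that of Campbell, Luh and O'Rourke [14], [15], who obtain the extreme eigenvalue statistics of pure-noise Laplacians. The scale $\sqrt{V/\log n}$ appears in [14] as an eigenvalue spacing. We know of no earlier sharp bound on the width of the eigenvector transition that allows an arbitrary signal.

Several of our techniques have precedents. Perturbing the disorder at one node to control a resolvent entry is in the spirit of Wegner's estimate [16]. The decoupling in Lemma 3 is a discrete form of the usual second-moment bound for Skorokhod integrals. Tracking a spectral potential through rank-one updates is familiar from [17].

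## III. Multilayer Graph Model and Eigenvector Overlap

### A. Multilayer signal plus noise model

Fix $\gamma\in(0,1/2]$. The $n$ nodes form $K\ge2$ clusters $\mathcal C_k$ of sizes $n_k\ge\gamma n$. There are $L$ layers, aggregated with deterministic weights $w_\ell\ge0$ that sum to one. The within-cluster edges have arbitrary deterministic nonnegative weights. A random signal independent of the noise is covered by conditioning. Let $\mathbf L_k^{\mathbf w}$ be the aggregated Laplacian of cluster $k$.

A *slot* $a=(e,\ell)$ consists of a between-cluster pair $e$ and a layer $\ell$. It carries a uniform variable $U_a\in[0,1]$ and a weight $W_a\ge0$ whose law depends only on $\ell$ and has mean $\overline W^{(\ell)}$. All these variables are independent. At noise level $t$, the slot is *active* if $U_a\le\pi_\ell t$, and it contributes the aggregated weight

$$\xi_a(t)=w_\ell W_a\,\mathbb 1\{U_a\le\pi_\ell t\}.$$

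The rates $\pi_\ell\ge0$ are normalized by $\sum_\ell w_\ell\pi_\ell\overline W^{(\ell)}=1$. At each $t$, this is the block-wise identical noise model of [1], with $p^{(\ell)}=\pi_\ell t$ and aggregated noise level $t^{\mathbf w}=t$. Raising $t$ adds noise edges one at a time.

We consider $t\in[0,T]$ and assume $\pi_\ell T\le1-\gamma$ and $w_\ell W_a\le\omega$. Define

$$V=n\sum_{\ell}\mathbb E\,\xi_{(e,\ell)}(T)^2,\qquad \eta=\omega+\sqrt{V/\log n}.\tag{1}$$

Everything except $\gamma$ may depend on $n$. The constants $C,c>0$ depend only on $\gamma$, and $n$ is sufficiently large in terms of $\gamma$.

### B. Overlap of the embedding with the clusters

Let $\mathbf L^{\mathbf w}(t)$ be the aggregated Laplacian. Let $y_1,\dots,y_{n-1}\perp\mathbf 1$ be orthonormal eigenvectors for its eigenvalues $\lambda_2\le\dots\le\lambda_n$, with ties broken by any fixed measurable rule. SGC uses $Y=[y_1,\dots,y_{K-1}]$.

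Let the columns of $X$ be an orthonormal basis of the cluster-wise constant vectors in $\mathbf 1^\perp$. The *overlap* of $y_j$ is

$$\rho_j(t)=\|X^\top y_j\|^2=\sum_{k}\frac1{n_k}\Big(\sum_{u\in\mathcal C_k}y_j(u)\Big)^2\in[0,1].\tag{2}$$

The two phases of [1] correspond to $\rho_j=1$ and $\rho_j=0$.

### C. First-order critical levels

For a node set $\mathcal U$, let $Q_{\mathcal U}$ project onto the vectors supported on $\mathcal U$ with zero sum. Put $Q_k=Q_{\mathcal C_k}$ and $Q=\sum_kQ_k$. For a slot $a$ on the pair $e=\{u,v\}$, put $b_a=b_e=\mathbf e_u-\mathbf e_v$. On $\mathbf 1^\perp$,

$$H:=\mathbf L^{\mathbf w}(t)-ntI=M+N,\tag{3}$$

$$M=\bigoplus_k\big(\mathbf L_k^{\mathbf w}-n_ktQ_k\big),\qquad N=\sum_a(\xi_a-\mathbb E\xi_a)\,b_ab_a^\top.\tag{4}$$

List the numbers $\lambda_i(\mathbf L_k^{\mathbf w})/n_k$, over all $k$ and all $i\ge2$, as $t_1^*\le t_2^*\le\cdots$. The Davis–Kahan argument [18] and matrix concentration [19] give, for $j\le K-1$,

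$$\mathbb E\big|\rho_j(t)-\mathbb 1\{t<t_j^*\}\big|\le\frac{C(\eta\log n)^2}{n^2\min_{l\le K-1}|t-t_l^*|^2}.\tag{5}$$

For $K=2$, the level $t_1^*$ lies between the bounds of [1]. For $K\ge3$, the levels $t_j^*$ are generally distinct, so the columns of $Y$ fail separately rather than at the single level stated there. These facts are elementary. Our subject is the interval of width $\eta\log n/n$ on which (5) says nothing.

## IV. Performance Analysis in the Critical Region

The analysis consists of three theorems. Theorem 1 shows that a very small eigenvalue displacement already forces an eigenvector to lose the clusters. Theorem 2 uses this fact to bound the transition width for every signal. Theorem 3 gives the matching constructions.

### A. A sharp breakdown condition

**Theorem 1 (quantitative breakdown condition).** *For every signal and every $t\in[0,T]$, with probability at least $1-Cn^{-1/5}$,*

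$$\big|\lambda_{j+1}(\mathbf L^{\mathbf w}(t))-nt\big|\,\sqrt{\rho_j(t)}\le C\eta,\qquad j=1,\dots,K-1.\tag{6}$$

Under block-wise identical noise, the breakdown condition of [1, Theorem 1] applies when the eigenvalues differ from $nt$ by order $n$. Theorem 1 needs only a difference much larger than $\eta$.

The left side of (6) equals $\|X^\top Ny_j\|$. The Cauchy–Schwarz inequality bounds it by $\|NX\|$, which is of order $\sqrt V$. Thus, when $V\gg\omega^2$, the theorem says that the lowest eigenvectors are nearly orthogonal to the fluctuations of the noise degrees, whatever the signal.

### B. Width of the phase transition

**Theorem 2 (transition width for arbitrary clusters).** *For every signal there are random levels $\tau_1\le\dots\le\tau_{K-1}$, with $|\tau_j-t_j^*|\le C\eta\log n/n$, such that*

$$\mathbb E\int_0^T\big|\rho_j(t)-\mathbb 1\{t<\tau_j\}\big|\,dt\le\frac{C\eta}{n},\qquad j=1,\dots,K-1.\tag{7}$$

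*In particular, the set of $t\in[0,T]$ with $\delta\le\rho_j(t)\le1-\delta$ has expected length at most $C\eta/(\delta n)$.*

The bound counts all partial recovery, all failures before $\tau_j$, and all returns to success after $\tau_j$. It does not depend on the eigenvalue multiplicities, degrees or edge weights of the signal. Up to discretization, $\tau_j$ is the level at which $\lambda_{j+1}$ first falls a fixed multiple of $\eta$ below $nt$.

### C. Signals that attain the bound

Take $K$ clusters of common even size $m=n/K$, and split $\mathcal C_1$ into sets $\mathcal A$ and $\mathcal B$. Give every layer the within-cluster Laplacians

$$\mathbf L_1=mTQ_1+\Delta Q_{\mathcal A}+\Delta'Q_{\mathcal B},\qquad \mathbf L_k=(mT+\Delta')Q_k\quad(k\ge2).\tag{8}$$

These are valid signals, because $Q_{\mathcal U}$ is the Laplacian of the complete graph on $\mathcal U$ with edge weights $1/|\mathcal U|$. Their first critical level is $t_1^*=T$. Let $\sigma^2$ be the variance of a node's noise degree at level $T$, so that $\gamma V/2\le\sigma^2\le V$.

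**Theorem 3 (matching lower bounds).** *Fix $K$ and let $n\to\infty$.*

*(a) Suppose that $V\ge\omega^2\log n$, or that $V\ge\omega^2$ and every noise edge has aggregated weight $\omega$. For each $\delta>0$ there is a constant $A=A(\delta,\gamma)$ with the following property. Take*

$$|\mathcal A|=\frac m2,\qquad \Delta=\frac{AV}{\eta},\qquad \Delta'=\Delta\log^3n,\qquad \beta=\frac{\sigma^2}{2\Delta}\ge\frac{\gamma\eta}{4A}.$$

*Then, uniformly in $\theta\in[0,1]$, the overlap $\rho_1(T-\theta\beta/m)$ is with probability $1-o(1)$ within $\delta$ of*

$$\varphi(\theta)=\frac12+\frac12\cdot\frac{\theta+\frac1{K-1}}{\sqrt{\big(\theta+\frac1{K-1}\big)^2+\frac{4K}{K-1}}}\in\Big[\frac12,\frac45\Big].\tag{9}$$

*Taking $\delta=1/10$, the left side of (7) for $j=1$ is at least $c\eta/n$ for every random $\tau_1$.*

*(b) Suppose that $V/\omega^2\to\infty$. Take $|\mathcal A|=1$, so that $Q_{\mathcal A}=0$, and $\Delta'=\sqrt V\log^3n$. For each $\theta\in[0,1]$, the overlap $\rho_1(T-\theta\sigma/m)$ converges in law to a Bernoulli variable with mean $\Phi(\theta)$, where $\Phi$ is the standard normal distribution function. Hence the left side of (7) for $j=1$ is at least $c\sqrt V/n$ for every deterministic $\tau_1$.*

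In part (a), noise lowers the energy of $\mathcal A$ by about $V/\Delta$ and barely affects the more tightly connected set $\mathcal B$. This imbalance couples the true cluster vector to the vector that separates $\mathcal A$ from $\mathcal B$, so the two mix over an interval. The same signal attains (6) up to a constant.

For $K=2$, both threshold bounds of [1] equal $T$, while $\varphi(0)=2/3$. Letting $\delta$ decrease slowly with $n$ gives signals with $\rho_1(T)\to2/3$ in probability. Neither alternative of [1, Theorem 2(b)] then holds at the critical level.

In part (b), $\sqrt V/\eta\to\infty$. An overlap curve averaged over trials can therefore be much wider than the curves of the individual trials.

## V. Consequences for Sparse and Dense Layers

### A. Unweighted noise with uniform layer weights

Let $w_\ell=1/L$ and $p^{(\ell)}=t$. Put $d=nLT$, which is the expected number of noise edges at a node up to a constant factor. Then $\omega=1/L$ and $V=d/L^2$. Measured in noise edges per node, the scales are as follows.

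| Quantity | Order |
|---|---|
| Width given by the perturbation bound (5) | $\log n+\sqrt{d\log n}$ |
| Error forced on a deterministic threshold, as $d\to\infty$ | at least $\sqrt d$ |
| Worst-case transition width, for every $d\ge1$ | $1+\sqrt{d/\log n}$ |

If $nT$ is fixed and $L=O(\log n)$, the worst-case width in terms of $nt$ is of order $1/L$. It shrinks faster than the $L^{-1/2}$ rate of the noise fluctuations.

### B. Dense weighted noise

Now fix $L$, $\mathbf w$, $T$ and the noise laws, as in [1]. For bounded noise weights, the worst-case width in $t$ is $\Theta\big((n\log n)^{-1/2}\big)$.

Suppose instead that the weights have only the finite fourth moment assumed in [1]. Choose $\epsilon_n\to0$ slowly enough that $\epsilon_n\sqrt n\to\infty$ and $n^2\,\mathbb P(W_a>\epsilon_n\sqrt n)\to0$. Capping the weights at $\epsilon_n\sqrt n$ leaves the process unchanged with probability $1-o(1)$ and rescales $t$ by $1-o(1)$. Theorem 2 then shows that the integral in (7) is $o(n^{-1/2})$ in probability.

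## VI. Conclusion

The transition of multilayer SGC has width $O(\eta/n)$ for all clusters. This order is attained whenever $V\ge\omega^2\log n$, and down to constant degree when the noise edges have equal aggregated weights. The results concern the spectral embedding rather than a particular rounding rule. The best constant, the exact width for sparse noise with very unequal weights, and the effect of choosing $\mathbf w$ from the data remain open.

## References

[1] P.-Y. Chen and A. O. Hero, "Multilayer spectral graph clustering via convex layer aggregation: Theory and algorithms," arXiv:1708.02620.

[2] P.-Y. Chen and A. O. Hero, "Phase transitions in spectral community detection," arXiv:1409.3207.

[3] P.-Y. Chen and A. O. Hero, "Phase transitions and a model order selection criterion for spectral graph clustering," arXiv:1604.03159.

[4] F. Radicchi and A. Arenas, "Abrupt transition in the structural formation of interconnected networks," *Nature Physics*, vol. 9, 2013.

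[5] S. Deng, S. Ling, and T. Strohmer, "Strong consistency, graph Laplacians, and the stochastic block model," arXiv:2004.09780.

[6] M. Boedihardjo, S. Deng, and T. Strohmer, "A performance guarantee for spectral clustering," arXiv:2007.05627.

[7] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska, "On the robustness of spectral algorithms for semirandom stochastic block models," arXiv:2412.14315.

[8] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, vol. 227, 2011.

[9] R. R. Nadakuditi and M. E. J. Newman, "Graph spectra and the detectability of community structure in networks," *Phys. Rev. Lett.*, vol. 108, 2012.

[10] D. Taylor, S. Shai, N. Stanley, and P. J. Mucha, "Enhanced detectability of community structure in multilayer networks through layer aggregation," *Phys. Rev. Lett.*, vol. 116, 2016.

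[11] S. Huang, H. Weng, and Y. Feng, "Spectral clustering via adaptive layer aggregation for multi-layer networks," arXiv:2012.04646.

[12] U. von Luxburg, M. Belkin, and O. Bousquet, "Consistency of spectral clustering," *Ann. Statist.*, vol. 36, 2008.

[13] A. S. Bandeira, "Random Laplacian matrices and convex relaxations," *Found. Comput. Math.*, vol. 18, 2018.

[14] A. Campbell, K. Luh, and S. O'Rourke, "Extreme eigenvalues of Laplacian random matrices with Gaussian entries," with an appendix by S. Arenas-Velilla and V. Pérez-Abreu, arXiv:2211.17175.

[15] A. Campbell, K. Luh, and S. O'Rourke, "Universality for the extreme eigenvalues of Laplacian random matrices," arXiv:2610.09076.

[16] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, vol. 44, 1981.

[17] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

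[18] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[19] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

## Supplementary Material

### A. Preliminaries and proof of (5)

We work on $\mathbf 1^\perp$, where $XX^\top+Q=I$ and $MX=0$. The eigenvalues of $H$ are $\nu_l=\lambda_{l+1}-nt$. Sums over $e$ run over between-cluster pairs. We have

$$\sum_eb_eb_e^\top=nI-\sum_kn_kQ_k\preceq nI,\qquad \|X^\top b_e\|^2\le\frac2{\gamma n}.\tag{S1}$$

We use the matrix Bernstein inequality [19]. If $S_a$ are independent centered symmetric matrices of order $r$, with $\|S_a\|\le R_0$ and $\|\sum_a\mathbb ES_a^2\|\le v_0$, then

$$\mathbb P\Big(\Big\|\sum_aS_a\Big\|\ge x\Big)\le2r\exp\Big(-\frac{x^2}{2v_0+2R_0x/3}\Big).$$

It applies to $N$ with $R_0=2\omega$ and $v_0=2V$. Hence, for each $t$,

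$$\mathbb P(\|N\|>C\eta\log n)\le n^{-10},\qquad \mathbb E\|N\|^4\le C(\eta\log n)^4.\tag{S2}$$

If $\Pi$ is a deterministic projector with $\|\Pi b_e\|^2\le C/n$ for all $e$, independence gives

$$\mathbb E\|\Pi N\Pi\|_F^2\le\sum_a\mathbb E\xi_a^2\,\|\Pi b_a\|^4\le CV/n.\tag{S3}$$

Call the eigenvector of $\mathbf L_k^{\mathbf w}$ associated with $t_l^*$ the $l$-th *mode*. The modes form an orthonormal basis of the range of $Q$. The $l$-th mode is an eigenvector of $M$ with eigenvalue $n_k(t_l^*-t)$.

To prove (5), put $D=\gamma n\min_{l\le K-1}|t-t_l^*|$. By (S2), it suffices to show

$$|\rho_j-\mathbb 1\{t<t_j^*\}|\le4\|N\|^2/D^2,$$

and we may assume $\|N\|\le D/2$.

If $t>t_j^*$, then $M$ has $j$ eigenvalues that are at most $-D$, so $\nu_j\le-D/2$. The claim follows from $\nu_jX^\top y_j=X^\top Ny_j$.

If $t<t_j^*$, every mode has eigenvalue of modulus at least $D$, and fewer than $j$ of these eigenvalues are negative. The $j$-th eigenvalue of $M$ is then zero, so $|\nu_j|\le\|N\|$. Thus $D\|Qy_j\|\le\|My_j\|\le2\|N\|$, as required. ∎

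**Normalization.** Theorems 1 and 2 are invariant under a common rescaling of all edge weights and of $t$. In Parts B and C we rescale so that $\eta=\varepsilon:=\gamma^2/32$. Then

$$0\le\xi_a\le\varepsilon,\qquad V\le\varepsilon^2\log n.\tag{S4}$$

### B. Proof of Theorem 1

Since $\eta$ increases with $T$, we may assume $t=T$ before normalizing. Write $a\ni u$ when slot $a$ is incident to node $u$, and define

$$\mu_a=\mathbb E\xi_a^2,\qquad q_u=\sum_{a\ni u}\xi_a^2,\qquad G=\sum_{l\ge K}\frac{y_ly_l^\top}{1+\nu_l-\nu_K}.$$

Then $\sum_\ell\mu_{(e,\ell)}=V/n$, $\gamma V\le\mathbb Eq_u\le V$, and $0\preceq G\preceq I$.

**Lemma 1.** *Call $u$ soft if $q_uG_{uu}>16$. With probability at least $1-Cn^{-1/5}$, there are at most $n^{3/4}$ soft nodes.*

*Proof.* Let $\mathcal E$ be the event that $\sum_\ell\xi_{(e,\ell)}^2\le1$ for every $e$. After division by $\varepsilon^2$, each such sum $S$ has independent terms in $[0,1]$ and mean at most $(\log n)/n$. Chernoff's bound $\mathbb P(S\ge x)\le(3\mathbb ES/x)^x$ gives $\mathbb P(\mathcal E^c)\le n^{-10}$.

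Let $\Psi(H)=\nu_1+\dots+\nu_K$. By Ky Fan's principle, this is the minimum of $\operatorname{trace}(PH)$ over projectors of rank $K$. It is attained by the projector $P(H)$ onto $y_1,\dots,y_K$.

Fix $u$. Given $\xi$, delete each slot $a\ni u$ independently with probability $\xi_a$. Denote the resulting weights by $\xi'$ and the resulting matrix by $H'\preceq H$. We estimate the nonnegative decrease $D_u=\Psi(H)-\Psi(H')$ in two ways.

*Lower bound.* Suppose that $\mathcal E$ holds and $u$ is soft. Put $\phi=G\mathbf e_u$ and $g=G_{uu}\in(0,1]$. Then $\phi\perp y_1,\dots,y_{K-1}$, and

$$\phi_u=g,\qquad \|\phi\|^2\le g,\qquad \phi^\top(H-\nu_K+1)\phi=g.$$

At most $4/g<q_u/4$ nodes $v$ satisfy $\phi_v>g/2$. On $\mathcal E$, the slots joining $u$ to all other nodes therefore have $\bar q:=\sum\xi_a^2\ge3q_u/4>12$.

The weight deleted from these slots has conditional mean $\bar q$ and variance at most $\varepsilon\bar q$. By Chebyshev's inequality, it is at least $q_u/4$ with probability at least $1/2$. In that case

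$$\phi^\top(H'-\nu_K+1)\phi\le g-\frac{q_u}4\cdot\frac{g^2}4<0.$$

Testing $H'$ on $y_1,\dots,y_{K-1},\phi/\|\phi\|$ then gives $D_u\ge1$. Consequently,

$$\mathbb P(u\text{ is soft},\ \mathcal E)\le2\,\mathbb ED_u.\tag{S5}$$

*Upper bound.* With $P'=P(H')$, Ky Fan's principle gives

$$D_u\le\sum_{a\ni u}(\xi_a-\xi_a')\,b_a^\top P'b_a.$$

The variable $\xi_a-\xi_a'$ has mean $\mu_a$. It vanishes unless $\xi_a'=0$, an event of probability at least $\gamma$. Independence across slots gives $\mathbb E[\xi_a-\xi_a'\mid\xi']\le\mu_a/\gamma$. Since $b_a^\top P'b_a\le2(P'_{uu}+P'_{vv})$ for a slot on $\{u,v\}$,

$$\mathbb ED_u\le\frac{2V}\gamma\Big(\mathbb EP'_{uu}+\frac Kn\Big).\tag{S6}$$

Let $p_0=\mathbb P(\xi_a=0)\ge\gamma$. For $a\ni u$, the density of the law of $\xi_a'$ relative to that of $\xi_a$ is $1-\xi_a$ at positive values and $1+\mathbb E\xi_a/p_0$ at zero. Because $(\mathbb E\xi_a)^2\le(1-p_0)\mu_a$, its second moment is

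$$1+\mu_a+(\mathbb E\xi_a)^2/p_0\le1+\mu_a/\gamma.$$

The joint density thus has second moment at most $\exp(V/\gamma)\le n^{1/100}$. Cauchy–Schwarz and $0\le P(H)_{uu}\le1$ give

$$\mathbb EP'_{uu}\le n^{1/200}\big(\mathbb EP(H)_{uu}\big)^{1/2}.$$

As $\operatorname{trace}P(H)=K$, the right sides sum over $u$ to at most $n^{1/200}\sqrt{Kn}$. By (S5) and (S6), the expected number of soft nodes on $\mathcal E$ is at most $Cn^{0.51}$. Markov's inequality completes the proof. ∎

Put $\kappa_a=\xi_a^2+\mu_a$. Let $\kappa_{uv}$ be its sum over the slots on $\{u,v\}$, and let $\kappa_u=\sum_v\kappa_{uv}\le q_u+V$. For $\kappa_{\max}=\max_u\kappa_u$, the scalar Bernstein inequality gives

$$\mathbb P(\kappa_{\max}>C\log n)\le n^{-10},\qquad \mathbb E\kappa_{\max}^2\le C\log^2n.\tag{S7}$$

For $\operatorname{Im}z=1$, write $R=(H-z)^{-1}$, so that $\|R\|\le1$.

**Lemma 2.** *With probability at least $1-Cn^{-1/5}$, the following holds for all $f\in\mathbb C^n$ and all $z$ with $\operatorname{Im}z=1$ and $\operatorname{Re}z\le\nu_K$:*

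$$\sum_a\kappa_a\,|b_a^\top Rb_a|\,|b_a^\top f|\le C\sqrt n\,\|f\|.$$

*Proof.* Let $g_u=\sum_ly_l(u)^2/|\nu_l-z|$. Then $|b_e^\top Rb_e|\le2(g_u+g_v)$ for $e=\{u,v\}$. Define the entrywise nonnegative matrix $\mathcal K$ by

$$(\mathcal Kh)_u=\sum_v\kappa_{uv}(h_u+h_v).$$

The sum in the lemma is at most $2\|\mathcal Kg\|\|f\|$. It remains to show $\|\mathcal Kg\|^2\le Cn$.

For $l\ge K$, we have $|\nu_l-z|\ge(1+\nu_l-\nu_K)/\sqrt2$. Thus $g_u\le\min\{1,\sqrt2G_{uu}+(YY^\top)_{uu}\}$. A node that is not soft has $G_{uu}\le17/(1+q_u)$. Hence $g\le25h+h'$ entrywise, where

$$h_u=\frac1{1+q_u},\qquad h'_u=\mathbb 1\{u\text{ is soft}\}+(YY^\top)_{uu}.$$

Since $\|\mathcal K\|\le2\kappa_{\max}$, Lemma 1 and (S7) give $\|\mathcal Kh'\|^2\le Cn^{3/4}\log^2n$ with the required probability.

For $h$, put $Z_u=\frac{1+q_u}{1+V}+\frac{1+V}{1+q_u}$. Then $\kappa_u\le2(1+V)Z_u$ and $h_u\le Z_u/(1+V)$. By Cauchy–Schwarz,

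$$\|\mathcal Kh\|^2\le\sum_{u,v}\kappa_u\kappa_{uv}(h_u+h_v)^2\le\frac C{1+V}\sum_{u,v}\kappa_{uv}(Z_u^3+Z_v^3)\le C\sum_uZ_u^4.$$

Chernoff's bounds give $\mathbb E(1+q_u)^8\le C(1+V)^8$ and $\mathbb P(q_u<\gamma V/2)\le\exp(-\gamma V/8)$. Therefore $\mathbb EZ_u^8\le C$.

Nodes in one cluster share no slots, so their variables $Z_u$ are independent. Chebyshev's inequality, applied in each cluster, gives $\sum_uZ_u^4\le Cn$ with probability at least $1-C/n$. ∎

**Lemma 3.** *Fix a column $x$ of $X$ and a deterministic $z$ with $\operatorname{Im}z=1$, and put $f=-zRx$. With probability at least $1-C(\log^4n)/n$,*

$$\|f-x\|^2\le1+\frac C{\sqrt n}\sum_a\kappa_a\,|b_a^\top Rb_a|\,|b_a^\top f|.$$

*Proof.* Since $Hx=Nx$, we have $f=x-RNx$. This gives $\|f\|\le1+\|N\|$ and

$$\|f-x\|^2=-\operatorname{Im}(x^\top Nf)\le\Big|\sum_a\tilde\xi_aF_a\Big|,\tag{S8}$$

where $\tilde\xi_a=\xi_a-\mathbb E\xi_a$ and $F_a=(b_a^\top x)(b_a^\top f)$.

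Suppose that $\xi_a$ is changed by $\delta$, where $|\delta|\le\varepsilon$. Denote the new resolvent and vector by $R'$ and $f'$. The resolvent identity gives

$$f'-f=-\delta(b_a^\top f)R'b_a,\qquad b_a^\top f'=\frac{b_a^\top f}{1+\delta b_a^\top Rb_a}.\tag{S9}$$

Let $\mathbb E_a$ average over $\xi_a$ alone, and put $\Gamma=\sum_a\tilde\xi_a\mathbb E_aF_a$. The denominator in (S9) has modulus at least $1/2$, and $(\xi_a+\mathbb E\xi_a)^2\le2\kappa_a$. Hence

$$|\tilde\xi_a|\,|F_a-\mathbb E_aF_a|\le4\kappa_a\,|b_a^\top x|\,|b_a^\top Rb_a|\,|b_a^\top f|.$$

By (S1) and (S8), it suffices to prove $\mathbb E|\Gamma|^2\le C(\log^4n)/n$.

Expand $\mathbb E|\Gamma|^2$ and consider a term with $a\ne a'$. Since $\tilde\xi_{a'}$ is centered, we may replace $\mathbb E_aF_a$ by $\mathbb E_a(F_a-\mathbb E_{a'}F_a)$. We may then make the corresponding replacement in the other factor. Applying $2|pq|\le|p|^2+|q|^2$, independence and Jensen's inequality yields

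$$\mathbb E|\Gamma|^2\le\sum_a\mu_a\mathbb E|F_a|^2+\sum_{a,a'}\mu_a\mathbb E|F_a-\mathbb E_{a'}F_a|^2.$$

By (S1), $\sum_a\mu_a(b_a^\top x)^2|b_a^\top h|^2\le\frac{2V}{\gamma n}\|h\|^2$ for every vector $h$. Therefore

$$\mathbb E|\Gamma|^2\le\frac{2V}{\gamma n}\,\mathbb E\Big[\|f\|^2+\sum_a\|f-\mathbb E_af\|^2\Big].$$

The first identity in (S9) gives $\|f-\mathbb E_af\|^2\le2\kappa_a|b_a^\top f|^2$. These terms sum to at most $4\kappa_{\max}\|f\|^2$. The required bound now follows from (S2), (S4) and (S7). ∎

We now finish the proof of Theorem 1. Let $\mathcal Z$ be the set of integers within $C\log n+1$ of one of the $K-1$ smallest eigenvalues of $M$. It is deterministic and has $O(\log n)$ elements. By (S2) and Weyl's inequality, it contains $\lfloor\nu_j\rfloor$ for all $j\le K-1$, except with probability $n^{-10}$.

Apply Lemma 3 to every column $x$ of $X$ and every $z\in\mathcal Z+\mathrm i$, and intersect with the event of Lemma 2. The total failure probability is at most $Cn^{-1/5}$.

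For $z=\lfloor\nu_j\rfloor+\mathrm i$, the two lemmas give $\|f-x\|^2\le1+C\|f\|$, so $\|f\|\le C$. Also $|\nu_j-z|\le\sqrt2$ and $|\nu_j|\le\sqrt2|z|$. Thus

$$\frac12|\nu_j|\,|y_j^\top x|\le\frac{|z|\,|y_j^\top x|}{|\nu_j-z|}=|y_j^\top f|\le C.$$

Summing the squares over the columns of $X$ proves (6). ∎

### C. Proof of Theorem 2

Use the time variable $s=nt$, and put $s_j^*=nt_j^*$. Let $\mathcal F_s$ record the activation times and weights of the slots active by time $s$. An inactive slot of layer $\ell$ activates at rate $\pi_\ell/(n(1-\pi_\ell t))$, with a fresh weight. Define

$$r_e(s)=\sum_\ell\frac{w_\ell\pi_\ell\overline W^{(\ell)}}{1-\pi_\ell t}\,\mathbb 1\{(e,\ell)\text{ is inactive}\},\qquad F(s)=\frac1n\sum_e(r_e-1)b_eb_e^\top.$$

At a fixed time, the $r_e$ are independent, have mean one, and lie in $[0,1/\gamma]$. Matrix Bernstein gives

$$\mathbb E\|F(s)\|\le C\sqrt{(\log n)/n},\qquad \mathbb P(\|F(s)\|>\gamma/4)\le n^{-10}.\tag{S10}$$

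By (S1),

$$\frac1n\sum_er_eb_eb_e^\top-I\preceq-\gamma Q+F.\tag{S11}$$

The next lemma limits the time that an eigenvector can spend away from the cluster space while its eigenvalue is close to $nt$.

**Lemma 4.** *For every interval $\mathcal I\subset[0,nT]$ of length at most $n^{1/4}$,*

$$\mathbb E\int_{\mathcal I}\sum_{j=1}^{K-1}\frac{1-\rho_j}{1+\nu_j^2}\,ds\le C.$$

*Proof.* Consider the potential $\Theta=\sum_{j\le K-1}\arctan\nu_j$, which satisfies $|\Theta|\le2K$. Between activations, its derivative is $-\sum_j(1+\nu_j^2)^{-1}$.

Suppose that weight $J\le\varepsilon$ is added to the pair $e$. Put $p=Y^\top b_e$ and $D=\operatorname{diag}(\nu_1,\dots,\nu_{K-1})$. By the min-max principle, each new $\nu_j$ is at most the $j$-th eigenvalue of $D+Jpp^\top$.

Let $\zeta=p^\top(D-\mathrm i)^{-1}p$, so that $|\zeta|\le\|p\|^2\le2$. Then

$$\frac d{dh}\operatorname{trace}\arctan(D+hpp^\top)=\operatorname{Im}\frac\zeta{1+h\zeta}=\frac{\operatorname{Im}\zeta}{|1+h\zeta|^2}.$$

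Since $(1-x)^{-2}\le1+4x$ on $[0,1/4]$, the jump of $\Theta$ is at most

$$J\big(1+4\varepsilon\|Y^\top b_e\|^2\big)\sum_j\frac{(b_e^\top y_j)^2}{1+\nu_j^2}.$$

The drift of $\Theta$ is consequently at most

$$\sum_j\frac1{1+\nu_j^2}\Big[\frac1n\sum_er_e(b_e^\top y_j)^2-1+\frac{4\varepsilon}{\gamma n}\sum_e(b_e^\top y_j)^2\|Y^\top b_e\|^2\Big].$$

By (S1), $(b_e^\top y_j)^2\le2(b_e^\top Qy_j)^2+4/(\gamma n)$. The last sum over $e$ is therefore at most $4n(1-\rho_j)+4K/\gamma$. Using (S11) and $16\varepsilon/\gamma=\gamma/2$, the bracket is at most

$$-\frac\gamma2(1-\rho_j)+\|F\|+\frac Cn.$$

Dynkin's formula applies because there are finitely many slots with bounded rates. Integrating over $\mathcal I$ and using (S10) and $|\Theta|\le2K$ proves the lemma. ∎

*Definition of the steps.* Let $\mathcal G$ be the set of integers in $[0,nT]$ within $\log^3n$ of one of $s_1^*,\dots,s_{K-1}^*$. Put

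$$\mathcal S=\{s\in[0,nT]:\lfloor s\rfloor\in\mathcal G\}.$$

This is a union of at most $K-1$ intervals, each of length $O(\log^3n)$.

Write the conclusion of Theorem 1 as $\nu_j^2\rho_j\le C_1^2$ for all $j\le K-1$. Let $\Omega_s\in\mathcal F_s$ be the event that this holds at time $s$, that $\|N(s)\|\le C\log n$, and that $\|F(s)\|\le\gamma/4$. Then $\mathbb P(\Omega_s^c)\le Cn^{-1/5}$. Put $\Omega=\bigcap_{g\in\mathcal G}\Omega_g$ and $B=C_1\sqrt{2K}$. Define the stopping times

$$g_j=\min\{g\in\mathcal G:\nu_j(g)\le-B\},\qquad \min\emptyset=\infty.$$

On $\{g_j=g\}\cap\Omega_g$, the matrix $Y_0=[y_1(g),\dots,y_j(g)]$ satisfies $\|X^\top Y_0\|_F^2\le1/2$. Hence

$$Y_0^\top QY_0\succeq\tfrac12I,\qquad Y_0^\top H(g)Y_0\preceq0.\tag{S12}$$

Take $\Lambda=C_2\log n$ with $C_2$ large. On $\Omega$, every $g\in\mathcal G$ with $g\ge s_j^*+\Lambda$ has $\nu_j(g)\le-\gamma\Lambda+\|N(g)\|\le-B$.

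Also $g_j\ge s_j^*-\Lambda$ on $\Omega$. Indeed, if $g=g_j<s_j^*$, choose a unit vector $\phi$ in the range of $Y_0$ that is orthogonal to the first $j-1$ modes. By (S12),

$$0\ge\phi^\top H(g)\phi\ge\frac\gamma2(s_j^*-g)-\|N(g)\|.$$

Let $n\tau_j$ be $g_j$ clipped to the interval $[s_j^*-\Lambda,\ s_j^*+\Lambda+1]$. The $\tau_j$ are ordered and have the stated locations. The two preceding observations show that, on $\Omega$, the indicators $\mathbb 1\{s<n\tau_j\}$ and $\mathbb 1\{s<g_j\}$ agree throughout $[0,nT]$.

We must bound $\mathbb E\int_0^{nT}|\rho_j-\mathbb 1\{s<n\tau_j\}|\,ds$ by a constant. Outside $\mathcal S$, the indicator equals $\mathbb 1\{s<s_j^*\}$, and (5) bounds the contribution by $C/\log n$. Inside $\mathcal S$, the event $\Omega^c$ contributes at most $Cn^{-1/5}\log^6n$. Two contributions remain.

*Before the step.* Adding edges cannot decrease a Laplacian eigenvalue, so $\nu_j(s)+s$ is nondecreasing. If $s\in\mathcal S$ and $s<g_j$, then

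$$\nu_j(s)\ge\nu_j(\lfloor s\rfloor)-1\ge-B-1.$$

The min-max principle gives $\nu_j\le\|X^\top NX\|$, so (S3) implies $\mathbb P(\nu_j(s)>1)\le CV/n$. By Lemma 4,

$$\mathbb E\int_{\mathcal S}\mathbb 1\{s<g_j\}(1-\rho_j)\,ds\le C\,\mathbb E\int_{\mathcal S}\frac{1-\rho_j}{1+\nu_j^2}\,ds+\frac{CV|\mathcal S|}n\le C.$$

*After the step.* Condition on $\mathcal F_g$ on the event $\{g_j=g\}\cap\Omega_g$, and let $s=g+h\le nT$ with $h>0$. The increments $\xi_a(s)-\xi_a(g)$ are conditionally independent and lie in $[0,\varepsilon]$. Their means sum to $hr_e(g)/n$ on each pair $e$. By (S11) and (S12),

$$\mathbb E\big[Y_0^\top H(s)Y_0\mid\mathcal F_g\big]\preceq-\frac{\gamma h}4I.$$

Apply matrix Bernstein in dimension $j$, with $R_0=2\varepsilon$ and $v_0=2\varepsilon h/\gamma$. Except with conditional probability $C\exp(-ch)$,

$$\nu_j(s)\le\lambda_{\max}\big(Y_0^\top H(s)Y_0\big)\le-\gamma h/8.$$

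If $\Omega_s$ also holds, then $\rho_j(s)\le C/h^2$. Summing over the disjoint events $\{g_j=g\}$ gives

$$\mathbb E\Big[\mathbb 1_\Omega\int_{\mathcal S}\mathbb 1\{s\ge g_j\}\rho_j\,ds\Big]\le\int_0^\infty\Big(\min\{1,C/h^2\}+C\exp(-ch)\Big)dh+\int_{\mathcal S}\mathbb P(\Omega_s^c)\,ds\le C.$$

Undoing the normalization and substituting $s=nt$ proves (7). ∎

### D. Proof of Theorem 3

We return to the original scale and use a standard Schur complement reduction.

**Lemma 5.** *Let $H=\begin{bmatrix}H_1&J^\top\\J&H_2\end{bmatrix}$ be symmetric, with $H_2\succeq(D/2)I$ for some $D>0$. Put $\Sigma=J^\top H_2^{-1}J$, and assume $b:=\|H_1\|+\|\Sigma\|\le D/4$. Let $(p,r)$ be a unit eigenvector for the smallest eigenvalue $\nu$ of $H$. Then $\|r\|^2\le8b/D$, and $(\nu,p)$ is a lowest eigenpair of a symmetric matrix within spectral distance $4b^2/D$ of $H_1-\Sigma$.*

*Proof.* Since $\nu\le\|H_1\|\le D/4$, the matrix $H_2-\nu$ is positive definite. Thus $r=-(H_2-\nu)^{-1}Jp$. The Schur complement

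$$H_1-\nu-J^\top(H_2-\nu)^{-1}J$$

is positive semidefinite and annihilates $p\ne0$. If $\nu<0$, its last term has norm at most $\|\Sigma\|$, so $\nu\ge-b$. Hence $|\nu|\le b$ in all cases. For $x\ge D/2$,

$$\Big|\frac1{x-\nu}-\frac1x\Big|\le\frac{4b}{Dx},\qquad \frac1{(x-\nu)^2}\le\frac8{Dx}.$$

Applying these inequalities to the spectrum of $H_2$ proves both claims. ∎

For the signal (8), let $\mathcal P$ be the $K$-dimensional subspace of $\mathbf 1^\perp$ consisting of vectors constant on each of $\mathcal A,\mathcal B,\mathcal C_2,\dots,\mathcal C_K$. It is spanned by $X$ and the first mode $\chi$, which we take positive on $\mathcal A$. Its orthogonal complement has projector $Q_{\mathcal A}+Q'$, where $Q'=Q_{\mathcal B}+\sum_{k\ge2}Q_k$. We have

$$M=m(T-t)Q+\Delta Q_{\mathcal A}+\Delta'Q'.$$

We apply Lemma 5 with $H_1$ the compression of $H$ to $\mathcal P$.

Both parts of the theorem have $V\ge\omega^2$. Hence $\eta\le2\sqrt V$ and $nT\ge V/\omega\ge\sqrt V$. Moreover, $\operatorname{Var}\xi_a(t)$ is a quadratic in $t$ whose derivative has modulus at most $3\mathbb E\xi_a(T)^2/T$. The variance of a noise degree therefore satisfies

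$$|\sigma^2(t)-\sigma^2|\le3V(T-t)/T.\tag{S13}$$

*Part (a).* Let $t=T-\theta\beta/m$. All estimates below hold with probability $1-o(1)$, uniformly in $\theta$, and their constants do not depend on $A$. The parameters satisfy

$$\frac{\sqrt V}\Delta\le\frac2A,\qquad \frac\beta\Delta\le\frac2{A^2},\qquad \frac{T-t}T\le\frac KA.\tag{S14}$$

First, $N\succeq-C(V/\eta)I$. If $V\ge\omega^2\log n$, this follows from (S2). Otherwise, $\eta\le2\omega$ and all noise edges have weight $\omega$. Positivity of the noise Laplacian then gives $N\succeq-nTI=-(V/\omega)I$. In either case,

$$H_2\succeq(1-C/A)\,(\Delta Q_{\mathcal A}+\Delta'Q').\tag{S15}$$

By (S3) and $\beta\ge(c/A)\sqrt{V/\log n}$,

$$H_1=\theta\beta\,\chi\chi^\top+o(\beta).\tag{S16}$$

Next we compute $\Sigma$. For $u\in\mathcal A$ and $k\ge2$, let $d_{uk}$ be the centered noise weight from $u$ to $\mathcal C_k$. These variables are independent and have variance $\sigma^2(t)/(K-1)$. Bernstein's inequality and $\omega^2\le V$ give $\mathbb Ed_{uk}^6\le CV^3$. By Chebyshev's inequality, their empirical covariance matrix over $u\in\mathcal A$ is $\frac{\sigma^2(t)}{K-1}I+o(V)$, and $\sum_{u,k}|d_{uk}|^3\le CnV^{3/2}$.

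Let $p\in\mathcal P$ be a unit vector, with values $p_{\mathcal A}$ on $\mathcal A$ and $p_k$ on $\mathcal C_k$. For $u\in\mathcal A$, we have $(Np)_u=\sum_{k\ge2}d_{uk}(p_{\mathcal A}-p_k)$. Using (S13) and (S14), uniformly in $p$,

$$\frac{\|Q_{\mathcal A}Np\|^2}\Delta=\beta\Big[\frac m{K-1}\sum_{k\ge2}(p_{\mathcal A}-p_k)^2+O(1/A)+o(1)\Big].\tag{S17}$$

We claim that $p^\top\Sigma p$ has the same expansion. The upper bound follows from (S15), because $\|N\|^2/\Delta'=o(\beta)$ by (S2).

For the lower bound, use $\phi=Q_{\mathcal A}Np/\Delta$ in the variational formula for $H_2^{-1}$:

$$p^\top\Sigma p\ge2\phi^\top Np-\phi^\top H_2\phi=\frac{\|Q_{\mathcal A}Np\|^2}\Delta-\theta\beta\|\phi\|^2-\phi^\top N\phi.$$

Here $\|\phi\|^2\le CV/\Delta^2\le C/A^2$. No slot has both ends in $\mathcal A$, so Hölder's inequality gives

$$|\phi^\top N\phi|=\Big|\sum_{u\in\mathcal A}\phi_u^2\sum_{k\ge2}d_{uk}\Big|\le\frac C{n\Delta^2}\sum_{u,k}|d_{uk}|^3\le\frac{CV^{3/2}}{\Delta^2}\le\frac{C\beta}A.$$

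This proves the claim.

Let $x$ be the unit vector in the direction of $\mathbf 1_{\mathcal C_1}-\mathbf 1/K$, and put $\alpha=\sqrt{K/(K-1)}$. Write $p=a_1x+a_2\chi+p'$, where $p'$ is cluster-wise constant, vanishes on $\mathcal C_1$, and has zero sum. Since $\chi=(\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B})/\sqrt m$,

$$\frac m{K-1}\sum_{k\ge2}(p_{\mathcal A}-p_k)^2=(\alpha a_1+a_2)^2+\frac{\|p'\|^2}{K-1}.$$

Together with (S16) and (S17), this gives

$$\frac{H_1-\Sigma}\beta=\begin{bmatrix}-\alpha^2&-\alpha\\-\alpha&\theta-1\end{bmatrix}\oplus\Big(-\frac{I_{K-2}}{K-1}\Big)+O(1/A)+o(1).$$

The lowest eigenvalue of the displayed block matrix is at most $-\alpha^2=-1-\frac1{K-1}$. It is separated from all the others by at least one. Diagonalizing the $2\times2$ block shows that its unit eigenvector has squared $x$-coordinate $\varphi(\theta)$.

Apply Lemma 5 with $D=\Delta$ and $b\le C\beta$. By (S14), its errors are $O(\beta/A^2)$ in the matrix and $O(1/A^2)$ in $\|r\|^2$. The Davis–Kahan bound now yields

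$$\rho_1(t)=\varphi(\theta)+O(1/A)+o(1).$$

Choosing $A$ large proves (9). It also gives $\nu_1\le-\beta/2$, so this signal attains (6).

Finally, $|\rho_1-\mathbb 1\{t<\tau_1\}|\ge\min\{\rho_1,1-\rho_1\}$ for every $\tau_1$. For $\delta=1/10$, the right side is at least $1/10$ with probability $1-o(1)$, uniformly over an interval of length $\beta/m\ge c\eta/n$. Integration completes part (a).

*Part (b).* Let $\mathcal A=\{u\}$ and $t=T-\theta\sigma/m$. By (S2), with probability $1-o(1)$,

$$H_2\succeq\frac{\Delta'}2I,\qquad \|\Sigma\|\le\frac{2\|N\|^2}{\Delta'}=o(\sigma).$$

We have $\|\chi-\mathbf e_u\|\le C/\sqrt n$, and (S1) gives $\mathbb E\|X^\top N\mathbf e_u\|^2\le CV/n$. Combining these facts with (S2) and (S3),

$$H_1=(\theta\sigma+N_{uu})\,\chi\chi^\top+o_{\mathbb P}(\sigma).$$

The entry $N_{uu}$ is the centered noise degree of $u$. Its independent summands are bounded by $\omega=o(\sigma)$. Since $(T-t)/T\le K\omega/\sqrt V\to0$, equation (S13) and Lindeberg's theorem show that $N_{uu}/\sigma$ converges to a standard normal variable.

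In particular, $|\theta+N_{uu}/\sigma|$ is bounded away from zero in probability. Lemma 5 with $D=\Delta'$ and the Davis–Kahan bound give

$$\rho_1(t)-\mathbb 1\{\theta\sigma+N_{uu}>0\}\to0\quad\text{in probability},$$

which proves the Bernoulli limit.

For deterministic $\tau_1$, the expected integrand in (7) is at least $\min\{\mathbb E\rho_1,1-\mathbb E\rho_1\}$. This converges to $1-\Phi(\theta)\ge1-\Phi(1)$. Integrating over $\theta\in[0,1]$ gives the lower bound $c\sqrt V/n$. ∎
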